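# The Price of Matrix Order in Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

### Exact Widths, a Saturation Law, and Dyadic Collapse

## Abstract

A logistic neuron applied by spectral calculus fails to preserve the order of $2\times2$ matrices, and so does every serial chain of such neurons. We ask how many neurons it takes to restore the order of $n\times n$ matrices.

Let $W_n(r)$ be the least width of a logistic layer of gain $r$ that is matrix-monotone of order $n$ on $(-1,1)$. Such a layer may have common slope $r$ and arbitrary real weights, or slopes in $[r,2r]$ and positive weights. For every $n\ge2$ we prove

$$W_n(r)=n\quad\text{for small }r,\qquad W_n(r)\sim\frac{2(n-1)}{\pi^2}\,r\log r\quad(r\to\infty).$$

With unrestricted parameters, the cost depends sharply on the activation. A probit layer needs exactly $n$ neurons. A softplus layer needs only $\Theta(\log n)$, although both activations have negative Schwarzian.

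Depth also helps once the network may branch. A logistic network with nonnegative weights reaches order $n$ with $O(\log^2n)$ neurons, and signed weights reduce this to $O(\log n)$ for every smooth nonaffine activation. For probit, this is an exponential depth separation with no bound on the weights. The exact width of a logistic layer with unrestricted slopes remains open.

**Keywords.** matrix monotonicity; Löwner order; sigmoid network; softplus; Hankel matrix; Poisson summation; depth separation.

## 1 Question, answers, and scope

Fix $n\ge2$. A function $f$ is *$n$-monotone* on an open interval $J$ if $A\preceq B$ implies $f(A)\preceq f(B)$ for Hermitian $n\times n$ matrices with spectra in $J$. We consider the logistic, probit and softplus activations

$$\sigma(s)=\frac1{1+e^{-s}},\qquad \Phi(s)=\int_{-\infty}^s\frac{e^{-t^2/2}}{\sqrt{2\pi}}\,dt,\qquad \operatorname{sp}(s)=\log(1+e^s).$$

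All three have negative Schwarzian derivative, so none is 2-monotone on any interval [2]. Eriksson [1] gives an explicit logistic witness and records that serial composition preserves the failure. Sums and skip connections lie outside that argument. We determine what they can repair, and at what cost.

A *layer of width $m$* with activation $\phi$ is a function

$$f(x)=a_0+\sum_{j=1}^m a_j\,\phi(\alpha_jx+b_j).$$

A logistic layer has *gain $r>0$* if every neuron satisfies either $\alpha_j=r$, or $r\le\alpha_j\le2r$ and $a_j\ge0$. The gain measures saturation, as the teacher norm does in [1]. Define:

- $W_n(r)$, the least width of a nonconstant logistic layer of gain $r$ that is $n$-monotone on $(-1,1)$;
- $N_\phi(n)$, the least width of a nonaffine layer with arbitrary real parameters that is $n$-monotone on some interval.

We prove the following.

1. Always $W_n(r)\ge n$, with equality at small gain (Theorem 3.2).
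2. At large gain, $W_n(r)\sim2(n-1)\pi^{-2}r\log r$ (Theorem 4.2).
3. $N_\Phi(n)=n$ (Theorem 5.1).
4. $\log_2(n+1)\le N_{\rm sp}(n)\le\lceil3\log_2n\rceil+9$ (Theorem 5.3).
5. $N_\sigma(n)\le2n/3+O(1)$, so item 1 needs a restriction on slopes (Proposition 5.4).
6. Deep networks need only polylogarithmically many neurons (Theorems 6.1 and 6.2).

Throughout, $f(A)$ is a spectral matrix function. We make no claim about entrywise activation of vectors.

## 2 Order is a moment problem

For smooth $f$, put

$$L_f(x,y)=\frac{f(x)-f(y)}{x-y},\qquad M_n(f;x)=\left[\frac{f^{(i+j+1)}(x)}{(i+j+1)!}\right]_{i,j=0}^{n-1},$$

with $L_f(x,x)=f'(x)$. The theorems of Löwner and Dobsch–Donoghue [4, Theorems 1.1 and 1.2] make three conditions equivalent:

- $f$ is $n$-monotone on $J$;
- $[L_f(x_i,x_j)]\succeq0$ for all $x_1,\dots,x_n\in J$;
- $M_n(f;x)\succeq0$ for all $x\in J$.

In particular, $M_n(f;x_0)\succ0$ makes $f$ nonaffine and $n$-monotone near $x_0$. A nonconstant $n$-monotone function has $f'>0$, because a zero diagonal entry of $L_f$ forces a zero row.

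We also use *Gaussian quadrature* in the following form. If $\mu_0,\dots,\mu_{2k-1}$ are real and $[\mu_{i+j}]_{i,j<k}\succ0$, there is a unique positive measure with $k$ atoms having these moments. Its nodes and masses depend continuously on the moments.

The next lemma is a version of the classical fact that degeneracy in Löwner's theory forces rationality.

**Lemma 2.1 (a point of strict order).** *Let $f$ be real-analytic on $\mathbb R$, nonaffine, and $n$-monotone on $J$. At some $x_0\in J$, both $M_n(f;x_0)$ and*

$$H_n(f;x_0)=\big[f^{(i+j+1)}(x_0)\big]_{i,j=0}^{n-1}$$

*are positive definite.*

*Proof.* Suppose that $\det M_n\equiv0$ on $J$. Choose $1\le k<n$ with $\det M_k\not\equiv0$ and $\det M_{k+1}\equiv0$. Translate so that $0\in J$ and $M_k(f;0)\succ0$. Quadrature for $\mu_l=f^{(l+1)}(0)/(l+1)!$ gives a function

$$R(x)=f(0)+\sum_{j=1}^k\frac{w_jx}{1-t_jx},\qquad w_j>0,$$

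that agrees with $f$ through order $2k$. Each summand has $M_{k+1}$ of rank one. Hence $f$ and $R$ both solve $\det M_{k+1}(y;x)=0$.

This differential equation is linear in $y^{(2k+1)}$, with coefficient $\det M_k/(2k+1)!$, which is nonzero at the initial point. Uniqueness gives $f=R$ near zero. Since $f$ is analytic on $\mathbb R$, the function $R$ has no real pole. It is therefore affine, a contradiction.

Finally, $H_n$ is the Schur product of $M_n$ with $[(i+j+1)!]$. The latter is the positive definite moment matrix of $se^{-s}\,ds$ on $(0,\infty)$. $\square$

## 3 One neuron buys one matrix dimension

In this section and the next, rescale so that the gain is one and the interval is $(-r,r)$. The useful kernel is

$$K_f(x,y)=\frac{f(x)-f(y)}{2\sinh((x-y)/2)},\qquad K_f(x,x)=f'(x).$$

**Lemma 3.1 (one positive eigenvalue per neuron).** *If $f$ has gain one and width $m$, every matrix $[K_f(x_i,x_j)]$ has at most $m$ positive eigenvalues. If all slopes equal one and all weights are positive, the matrix is positive semidefinite.*

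*Proof.* Put $u=(x-y)/2$ and $v(x)=\sigma'(\alpha x+b)^{1/2}$. The neuron $\sigma(\alpha x+b)$ has kernel

$$v(x)v(y)\frac{\sinh\alpha u}{\sinh u}.$$

For $\alpha=1$ this is positive semidefinite of rank one. For $1<\alpha\le2$, write

$$\frac{\sinh\alpha u}{\sinh u}=2\cosh((\alpha-1)u)-\frac{\sinh\gamma u}{\sinh u},\qquad\gamma=2-\alpha.$$

The addition formula for $\cosh$ shows that the first kernel has at most one positive eigenvalue. The subtracted function has nonnegative Fourier transform $\pi\sin(\pi\gamma)/(\cosh\pi\xi+\cos\pi\gamma)$, so its kernel is positive semidefinite. The number of positive eigenvalues is subadditive, which finishes the proof. $\square$

**Theorem 3.2 (exact width at small gain).** *For every $r>0$, $W_n(r)\ge n$. There is $r_n>0$ such that equality holds for $r\le r_n$, attained with equal slopes and positive weights.*

*Proof.* We have $K_f=L_fK_{\rm id}$ pointwise. The function $u/(2\sinh(u/2))$ has Fourier transform $\pi^2\operatorname{sech}^2(\pi\xi)>0$. Thus $K_{\rm id}$ is positive definite on distinct points.

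On $n$ distinct points, $L_f$ is positive semidefinite with positive diagonal. The Schur product theorem makes $K_f$ positive definite there, and Lemma 3.1 gives $m\ge n$.

For the construction, let $G_\epsilon(x)=x-\epsilon\log(1-x)$. For $\epsilon>0$,

$$M_n(G_\epsilon;0)=e_0e_0^\top+\epsilon\left[\frac1{i+j+1}\right]\succ0.$$

Expand $G_\epsilon(\log(1+u))=\sum_{l\ge0}(-1)^l\mu_l(\epsilon)u^{l+1}$. The numbers $\mu_l(0)=1/(l+1)$ are the moments of Lebesgue measure on $[0,1]$. For small $\epsilon>0$, the $n$-point quadrature for $\mu_l(\epsilon)$ therefore has masses $w_j>0$ and nodes $t_j\in(0,1)$. Set

$$f(x)=\sum_{j=1}^n\frac{w_j(e^x-1)}{1+t_j(e^x-1)}=\text{const}+\sum_{j=1}^n\frac{w_j}{t_j(1-t_j)}\,\sigma\!\left(x+\log\frac{t_j}{1-t_j}\right).$$

Then $f-G_\epsilon=O(x^{2n+1})$, so $M_n(f;0)\succ0$. $\square$

The case $n=2$ can be checked by hand. The Schwarzian of $\sigma(x+b)+\sigma(x-b)$ at zero is $1-6\sigma'(b)$, which is positive exactly when $\cosh b>2$.

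## 4 Saturation costs $r\log r$ neurons

Write

$$\omega(\xi)=\int_{\mathbb R}e^{i\xi u}\sigma'(u)\,du=\frac{\pi\xi}{\sinh\pi\xi}.$$

Neurons placed at spacing $2\pi/\xi$ leave a ripple of size $\omega(\xi)$ in the derivative of the layer. Order $n$ on $(-r,r)$ tolerates a ripple of about $r^{2-2n}$. Equating the two predicts the width. We prove this prediction and show that irregular placements do no better.

**Lemma 4.1 (ripple of a lattice layer).** *Let $p$ be a real polynomial of degree at most $2n-2$, and put*

$$q=\frac{\sin\pi\partial}{\pi\partial}\,p=p-\frac{\pi^2}6p''+\cdots,\qquad\Delta(x)=\sum_{j\ge1}|p^{(j)}(x)|.$$

*For $\xi\ge1$, $h=2\pi/\xi$ and a bounded interval $B$, define*

$$g(x)=h\sum_{k\in\mathbb Z:\ kh\in B}q(kh)\,\sigma(x-kh).$$

*At each $x\in B$ at distance at least $T$ from the endpoints,*

$$g'-p=2\omega(\xi)\left[p\cos\xi x+O\big(\Delta+e^{-\pi\xi}|p|\big)\right]+O\big((|p|+\Delta)e^{-T/2}\big),\tag{1}$$

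$$|g^{(l+1)}-p^{(l)}|\le C(|p|+\Delta)\big(\xi^l\omega(\xi)+e^{-T/2}\big),\qquad0\le l\le2n-2.\tag{2}$$

*The constants depend only on $n$.*

*Proof.* We have $|q(x+u)|\le C(|p(x)|+\Delta(x))(1+|u|)^{2n-2}$ and $|\sigma^{(l+1)}(u)|\le Ce^{-|u|}$. Extending the sum for $g^{(l+1)}$ to all $k\in\mathbb Z$ therefore costs $O((|p|+\Delta)e^{-T/2})$.

Convolution with $\sigma'$ acts on polynomials as $\pi\partial/\sin\pi\partial$, so $q*\sigma'=p$. Poisson summation and Taylor expansion of $q$ give

$$h\sum_{k\in\mathbb Z}q(kh)\sigma'(x-kh)=p(x)+\sum_{\nu\ne0}e^{i\nu\xi x}\sum_{j\ge0}\frac{(-i)^j}{j!}\,q^{(j)}(x)\,\omega^{(j)}(\nu\xi).$$

For $\xi\ge1$ and $\nu\ge1$,

$$|\omega^{(j)}(\xi)|\le C_j\omega(\xi),\qquad\omega(\nu\xi)\le\nu e^{-(\nu-1)\pi\xi}\omega(\xi).$$

Since $q=p+O(\Delta)$, isolating the terms with $j=0$ and $\nu=\pm1$ gives (1). Termwise differentiation gives (2). $\square$

**Theorem 4.2 (sharp saturation law).** *For every fixed $n\ge2$,*

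$$\lim_{r\to\infty}\frac{W_n(r)}{r\log r}=\frac{2(n-1)}{\pi^2}.$$

*Layers with equal slopes, positive weights and equally spaced biases attain this limit.*

*Proof.* Put $\lambda=\log r$ and fix $0<\eta<1/4$. Constants may depend on $n$ and $\eta$, but not on the layer.

**Upper bound.** For a small fixed $\delta>0$, the polynomial $P(x)=\sum_{k=1}^{2n-1}(\delta x)^k/k$ has $M_n(P;x)\succ0$ on $[-2,2]$. Indeed, before dilation its matrix at zero is the Hilbert matrix. Apply Lemma 4.1 with

$$p(x)=P'(x/r),\qquad B=[-r-\lambda^2,\,r+\lambda^2],\qquad\pi\xi=(2n-2+\eta)\lambda.$$

On $B$ we have $q=p+O(r^{-2})>0$. Put $F(x)=g(rx)/r$. By (2), uniformly for $|x|\le1$ and $l\le2n-2$,

$$|F^{(l+1)}(x)-P^{(l+1)}(x)|\le Cr^{2n-2}\big(\xi^{2n-2}\omega(\xi)+e^{-\lambda^2/2}\big)=o(1).$$

Thus $M_n(F;x)\succ0$ on $[-1,1]$ for large $r$. The width is at most

$$\frac{|B|}h+1=(2n-2+\eta+o(1))\frac{r\lambda}{\pi^2}.$$

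**Lower bound.** Let $f$ be a nonconstant layer of gain one and width $m$ that is $n$-monotone on $(-r,r)$. Normalize $f'(0)=1$. We construct a large set of points on which $K_f$ is positive definite.

*Step 1: order forces flatness.* The positive function $v=(f')^{-1/2}$ is concave, because

$$v''=-3(f')^{-5/2}\det M_2(f;x).$$

Hence $|v(x)-1|\le|x|/r$ and $|v'(x)|\le v(x)/(r-|x|)$. It follows that

$$c\le f'\le C,\qquad|f''|\le C/r\qquad\text{for }|x|\le(1-\eta)r.\tag{3}$$

The last diagonal entry of $M_n$ gives $f^{(2n-1)}\ge0$. Let $I=\{|x|\le(1-2\eta)r\}$. Choose a fixed smooth $\chi\ge0$, supported in $[-1+\eta,1-\eta]$, with $\chi(x/r)=1$ on $I$. Integration by parts gives

$$\int_If^{(2n-1)}\le r^{2-2n}\int\chi^{(2n-2)}(x/r)f'(x)\,dx\le Cr^{3-2n}.\tag{4}$$

Divide $I$ into windows of length $\lambda^3$, discarding a shorter remainder. Call a window $B$ *good* if $\int_Bf^{(2n-1)}\le\lambda^4r^{2-2n}$. By (4), all but a fraction $O(1/\lambda)$ are good.

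On a good window, let $p$ be the Taylor polynomial of $f'$ of degree $2n-3$ at the left endpoint. Let $c_B$ be the value of $f'$ there. The integral remainder gives

$$|f'-p|\le\lambda^{6n-5}r^{2-2n}\quad\text{on }B.\tag{5}$$

Together with (3), this gives $|p-c_B|\le C\lambda^3/r$. Markov's polynomial inequality then gives $\Delta\le C\lambda^3/r$ on $B$.

*Step 2: compare with a slightly coarser lattice.* Set $\pi\xi=(2n-2-\eta)\lambda$, and let $g$ be the layer of Lemma 4.1 for $p$ and $B$. Its weights are positive, since $q=c_B+o(1)$ on $B$.

Call the part of $B$ at distance at least $\lambda^2$ from its endpoints the *core*. Put

$$A_B=2c_B\,\omega(\xi)\asymp\lambda r^{2-2n+\eta}.$$

On the core, (1) and (5) give

$$f'-g'=-A_B\big[\cos\xi x+O(r^{-\eta/2})\big].$$

Since $\xi\lambda^3r^{-\eta/2}\to0$, integration gives a constant $d_B$ such that

$$f-g-d_B=-\frac{A_B}\xi\big[\sin\xi x+o(1)\big].$$

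Consider a subinterval of the core on which $\xi x$ traverses $[3\pi/4,5\pi/4]$ modulo $2\pi$. It contains a point $x_i$ with

$$f(x_i)-g(x_i)=d_B,\qquad f'(x_i)-g'(x_i)\ge A_B/2.$$

Each good window supplies $(1-o(1))\lambda^3\xi/(2\pi)$ such points.

*Step 3: count positive eigenvalues.* On the points from one window, $K_f$ and $K_g$ agree off the diagonal. Since $K_g$ is positive semidefinite,

$$[K_f(x_i,x_j)]=[K_g(x_i,x_j)]+\operatorname{diag}\big((f'-g')(x_i)\big)\succeq c\,r^{2-2n}\,\mathrm{Id}.$$

Points from different cores are at least $2\lambda^2$ apart. By (3), the corresponding entries of $K_f$ are $O(e^{-\lambda^2/2})$. There are $O(r\lambda)$ points in total, so these entries form a matrix of norm $o(r^{2-2n})$.

The full matrix is therefore positive definite. Lemma 3.1 bounds its size by the width:

$$m\ge(1-2\eta)(2n-2-\eta-o(1))\frac{r\lambda}{\pi^2}.$$

Letting $\eta\downarrow0$ in both bounds completes the proof. $\square$

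Thus one further matrix dimension costs one neuron at small gain, and asymptotically $2\pi^{-2}r\log r$ neurons at large gain.

## 5 Free slopes separate the activations

### 5.1 Probit needs exactly $n$ neurons

**Theorem 5.1 (exact probit width).** *$N_\Phi(n)=n$, and positive weights and slopes attain this value.*

*Proof.* Gauss–Laguerre quadrature gives $w_j,s_j>0$ with $\sum_{j=1}^nw_js_j^l=l!$ for $l<2n$. An antiderivative of $\sum_jw_je^{s_jx}$ therefore has the Hilbert matrix as its $M_n$ at zero.

The derivative of $\Phi(\epsilon s_jx-1/\epsilon)$ is a positive multiple of $e^{s_jx-\epsilon^2s_j^2x^2/2}$. Taking $\epsilon>0$ small gives a layer of width $n$ with $M_n\succ0$ at zero.

Conversely, let $f$ be a nonaffine $n$-monotone probit layer of width $m$. By Lemma 2.1, we may translate so that $H_n(f;0)\succ0$. Put

$$Z_\epsilon(x)=\prod_{i=1}^{2n-1}(x-i\epsilon).$$

The derivatives of $Z_\epsilon$ at zero through order $2n-2$ tend to zero with $\epsilon$. For small $\epsilon$, quadrature therefore applies to the derivatives of $f'-Z_\epsilon$ through order $2n-1$. It gives a sum $E_\epsilon$ of real exponentials with positive coefficients such that

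$$f'-E_\epsilon=Z_\epsilon+O(x^{2n}).$$

The remainder is uniform as $\epsilon\downarrow0$, by continuity of the nodes and masses. Evaluating at $x=(i+\frac12)\epsilon$ for $0\le i<2n$ shows that $f'-E_\epsilon$ has at least $2n-1$ sign changes.

It remains to prove the following claim, which gives $2n-1\le2m$. *If $u$ is a real combination of $m$ Gaussian densities and $E$ is an exponential sum with positive coefficients, then $u-E$ has at most $2m$ sign changes.*

We use the deconvolution induction of Kalai, Moitra and Valiant [10]. The case $m=0$ is clear. Merge identical components, and let $v$ be the least variance, attained by $k\ge1$ of them. With $\gamma_v$ the centered Gaussian density of variance $v$,

$$u-E=\gamma_v*\Big(\tilde u-\tilde E+\sum_{j=1}^kc_j\delta_{y_j}\Big).$$

Here $\tilde u$ has $m-k$ Gaussian components, and $\tilde E$ again has positive coefficients. By induction, $\tilde u-\tilde E$ has at most $2(m-k)$ sign changes.

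Replace this function by the constant $c_j/(2\delta)$ on each interval $[y_j-\delta,y_j+\delta]$. This adds at most $2k$ sign changes. Gaussian convolution does not increase their number [11]. As $\delta\downarrow0$ the convolutions converge pointwise to $u-E$, and the bound passes to the limit. $\square$

### 5.2 Softplus needs logarithmically many

We first measure how much perturbation the matrices $M_n$ of $\log$ and $\sqrt{\cdot}$ can absorb. Fix $x>0$. For a real polynomial $P(t)=\sum_{i<n}v_it^i$, put

$$Q_g(P)=v^\top M_n(g;x)v,\qquad\|P\|=\max_{[-1/x,0]}|P|.$$

Also put

$$\Omega_x=\left\{x\Big(\frac{1+\zeta}{1-\zeta}\Big)^2:\ |\zeta|\le1-\frac1n\right\}.$$

**Lemma 5.2 (stability of finite order).**

*(a) If $g$ is holomorphic and $|g|\le M$ on $|z-x|\le R$, then*

$$|Q_g(P)|\le\frac MR\,e^{4n\sqrt{x/R}}\,\|P\|^2.$$

*(b) If $g$ is holomorphic and $|g|\le M$ on $\Omega_x$, then $|Q_g(P)|\le8M\|P\|^2/x$.*

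*(c) We have $Q_{\log}(P)\ge\|P\|^2/(xn^2)$. For $1\le x\le2$, also $Q_{\sqrt\cdot}(P)\ge c\|P\|^2/n^3$, with $c>0$ absolute.*

*Proof.* Cauchy's formula gives

$$Q_g(P)=\frac1{2\pi i}\oint g(z)P(t)^2t^2\,dz,\qquad t=\frac1{z-x}.$$

Bernstein's ellipse inequality gives $|P(t)|\le e^{(n-1)\theta}\|P\|$, where $\theta\ge0$ and $\cosh\theta=|xt|+|1+xt|$. In particular, $\theta\le2\sqrt{x|t|}$. Integrating over the circle proves (a).

On $\partial\Omega_x$ we have $1+2xt=(\zeta+\zeta^{-1})/2$, with $|\zeta|=\varrho=1-1/n$. Thus $e^\theta=1/\varrho$, and the $t$-contour has length at most $\pi/(x\varrho)$. Since $dt=-t^2dz$ and $\varrho^{-2n}\le16$, this proves (b).

For (c), use

$$\frac1z=\int_0^\infty\frac{ds}{(z+s)^2},\qquad\frac1{2\sqrt z}=\frac1\pi\int_0^\infty\frac{\sqrt s\,ds}{(z+s)^2}.$$

The substitution $t=-1/(x+s)$ gives

$$Q_{\log}(P)=\int_{-1/x}^0P(t)^2\,dt,\qquad Q_{\sqrt\cdot}(P)=\frac1\pi\int_{-1/x}^0\sqrt s\,P(t)^2\,dt.$$

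Expansion in Legendre polynomials gives $\|P\|^2\le xn^2\int P^2$, the first bound. By Markov's inequality, $|P|\ge\|P\|/2$ on a subinterval of length $1/(4xn^2)$. On its right half, $s\ge t+1/x\ge1/(8xn^2)$. This gives the second bound. $\square$

**Theorem 5.3 (dyadic collapse for softplus).** *Let $\Lambda>1$, $\alpha=1/(17\Lambda n^2)$ and $2^m\ge272\Lambda n^3$. Then*

$$f(x)=-\sum_{j=0}^{m-1}\operatorname{sp}(-2^j\alpha x)$$

*is $n$-monotone on $(1,\Lambda)$. Moreover,*

$$\log_2(n+1)\le N_{\rm sp}(n)\le\lceil3\log_2n\rceil+9.$$

*Proof.* Put $\beta=2^m\alpha\ge16n$. Euler's identity $\prod_{j<m}(1+y^{2^j})=(1-y^{2^m})/(1-y)$ gives

$$f(z)=\log(\alpha z)+g_1(z)+g_2(z),$$

where

$$g_1(z)=\log\frac{1-e^{-\alpha z}}{\alpha z},\qquad g_2(z)=-\log(1-e^{-\beta z}).$$

Fix $x\in(1,\Lambda)$. On the disc of radius $16n^2x$ about $x$, we have $|\alpha z|\le1$. The argument of the logarithm in $g_1$ is then within $e-2$ of one, so $|g_1|\le2$. On the disc of radius $x/2$, we have $|g_2|\le2e^{-8n}$. Lemma 5.2(a) and (c) give

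$$|Q_{g_1}(P)|+|Q_{g_2}(P)|\le\Big(\frac e8+4n^2e^{-2n}\Big)Q_{\log}(P)\le\frac23\,Q_{\log}(P).$$

Hence $M_n(f;x)\succ0$. Taking $\Lambda=15/8$ gives the upper bound on $N_{\rm sp}(n)$.

Now let $f$ be any nonaffine $n$-monotone softplus layer of width $m$, and take $x_0$ from Lemma 2.1. Expand

$$D(x)=\prod_{j=1}^m(1+e^{\alpha_jx+b_j})=\sum_sd_se^{sx},\qquad d_s>0.$$

The function $Df'$ is a combination of at most $2^m-1$ exponentials, one for each nonempty subset of the neurons. If $n\ge2^m$, some nonzero real polynomial $P$ of degree less than $n$ vanishes at all their exponents. Then

$$0=P(\partial)^2(Df')(x_0)=\sum_sd_se^{sx_0}\,\big[P(\partial+s)^2f'\big](x_0).$$

Every term on the right is positive, because $H_n(f;x_0)\succ0$. This contradiction gives $n\le2^m-1$. $\square$

### 5.3 Logistic layers can beat one neuron per dimension

**Proposition 5.4 (unrestricted logistic slopes).** *For an absolute constant $C$,*

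$$\log_3(n+1)\le N_\sigma(n)\le\tfrac23n+C.$$

*Proof.* For a logistic layer, $D^2f'$ is a combination of at most $3^m-1$ exponentials. The preceding argument, with $D^2$ in place of $D$, gives the lower bound.

For the upper bound, we show that two neurons raise the order from $k$ to $k+3$ once $k$ is large. Put $\ell=2k+1$, $c=3^{-\ell/2}$, and

$$g(x)=\sigma(x+\log c)+(c^2+c\,2^{-\ell})e^{2x}.$$

Expanding the sigmoid as a geometric series gives, for $0\le l\le4$,

$$c^{-1}g^{(\ell+l)}(0)=1+2^l+3^l+\sum_{\nu\ge4}(-1)^{\nu-1}\nu^l\big(\nu3^{-(\nu-1)/2}\big)^\ell.$$

The last sum tends to zero as $\ell\to\infty$. Also $(\ell+l)!\sim\ell!\,\ell^l$, and $[1+2^{i+j}+3^{i+j}]_{i,j=0}^2\succ0$. Hence, for all $k\ge k_0$,

$$S=\left[\frac{g^{(\ell+i+j)}(0)}{(\ell+i+j)!}\right]_{i,j=0}^2\succ0.$$

This persists when $e^{2x}$ is replaced by $e^b\sigma(2x-b)$ with $b$ large. After this replacement, $g$ is a layer of width two.

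Suppose $M_k(f;0)\succ0$, and put $f_\tau(x)=f(x)+\tau^{-2k}g(\tau x)$. In $M_{k+3}(f_\tau;0)$, multiply row and column $i$ by $\tau^{k-i-1/2}$ for each $i\ge k$. As $\tau\to\infty$, the result tends to $M_k(f;0)\oplus S\succ0$. Start with the layer of Theorem 3.2 at order $k_0$ and iterate. $\square$

## 6 Branching depth repairs the order

In a *network*, each preactivation and the output are affine combinations of the input and earlier neurons. The network is *positive* if all coefficients other than biases are nonnegative. The serial logistic chains of [1] are positive networks without branching.

**Theorem 6.1 (positive logistic networks).** *There is a nonaffine positive logistic network with $O(\log^2n)$ neurons that is $n$-monotone on $(1,2)$.*

*Proof.* It suffices to treat large $n$. All constants below are absolute.

*Construction.* Put $\rho_\alpha(u)=\alpha/(e^{\alpha u}-1)$. The identity $\rho_\alpha(u)-\rho_{2\alpha}(u)=\alpha\sigma(-\alpha u)$ telescopes to

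$$\psi(u):=\sum_{j<m}2^j\alpha\,\sigma(-2^j\alpha u)=\rho_\alpha(u)-\rho_\beta(u),\qquad\beta=2^m\alpha.$$

Choose $\alpha=n^{-11}$ and $m=\lceil13\log_2n\rceil$, so that $n^2\le\beta<2n^2$.

For a function $\iota$, start from $(a,b)=(z,1)$ and perform $\ell=\lceil2\log_2n\rceil$ steps of

$$(a,b)\longmapsto\left(\frac{a+b}2,\ \iota\Big(\frac{\iota(a)+\iota(b)}2\Big)\right).$$

Let $F_\iota(z)$ be the final first coordinate. For $\iota(u)=1/u$, this is the arithmetic–harmonic iteration for $\sqrt z$.

Both $-\psi(u)$ and $\psi(-u)$ are layers with positive weights and slopes. Computing $-\psi(a)$ and $-\psi(b)$ first therefore realizes $F_\psi$ as a positive network with at most $3\ell m$ neurons. Fix $x\in[1,2]$.

*Replacing $1/u$ by $\rho_\alpha$.* Give the right half-plane the hyperbolic metric $|dy|/\operatorname{Re}y$. Inversion is an isometry. Averaging does not increase the larger of two input errors, because

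$$\frac{|dy+dy'|}{\operatorname{Re}(y+y')}\le\max\left\{\frac{|dy|}{\operatorname{Re}y},\frac{|dy'|}{\operatorname{Re}y'}\right\}.$$

For $z\in\Omega_x$, the point $s=\sqrt z$ is within distance $\log3n$ of one. Normalize the computation by dividing $a,b$ by $s$ and multiplying their reciprocals by $s$. It then starts from $(s,1/s)$, and all exact normalized quantities stay within distance $\log3n$ of one.

Suppose the perturbed quantities have so far stayed within distance $\log9n$. Every argument $u$ of $\rho_\alpha$ then satisfies $0<|u|\le27n^2$, so

$$\rho_\alpha(u)=u^{-1}\big(1+O(\alpha n^2)\big).$$

Since $|y|/\operatorname{Re}y\le81n^2$ in this region, each replacement adds hyperbolic error $O(\alpha n^4)$. The total is $O(\ell\alpha n^4)=o(1)$, which closes the induction. Thus $F_{\rho_\alpha}$ is holomorphic on $\Omega_x$ and differs from the exact output by $O(\ell\alpha n^6)$.

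The exact normalized iteration is $y\mapsto(y+1/y)/2$. It squares $(y-1)/(y+1)$, whose initial modulus is at most $(3n-1)/(3n+1)$. Since $2^\ell\ge n^2$,

$$|F_{\rho_\alpha}(z)-\sqrt z|=O(n^{-4})\quad\text{on }\Omega_x.\tag{6}$$

*Replacing $\rho_\alpha$ by $\psi$.* On $|z-x|\le x/2$, use no normalization. The exact computation stays in a fixed hyperbolic disc about one. On a slightly larger fixed disc,

$$\rho_\alpha(u)=1/u+O(\alpha),\qquad|\rho_\beta(u)|\le e^{-cn^2}.$$

The same induction keeps both perturbed computations in the larger disc. There $\rho_\alpha$ has a bounded Lipschitz constant, so

$$|F_\psi-F_{\rho_\alpha}|\le C^\ell e^{-cn^2}\quad\text{on }|z-x|\le x/2.\tag{7}$$

Apply Lemma 5.2(b) to (6) and Lemma 5.2(a) to (7). With Lemma 5.2(c), they give

$$Q_{F_\psi}(P)\ge\big(cn^{-3}-O(n^{-4})\big)\|P\|^2.$$

Hence $M_n(F_\psi;x)\succ0$ throughout $[1,2]$ for large $n$. $\square$

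With signed weights, standard arithmetic gadgets are enough.

**Theorem 6.2 (exponential depth separation).** *For every smooth nonaffine activation $\phi$, a nonaffine network with at most $12\lceil\log_22n\rceil$ neurons is $n$-monotone on some interval. For $\phi=\Phi$, a single layer with this property needs $n$ neurons.*

*Proof.* Set $y_0=1$ and $y_{k+1}=y_k(3-xy_k^2)/2$. The residual $e_k=1-xy_k^2$ satisfies $e_{k+1}=(3e_k^2+e_k^3)/4$. For $k=\lceil\log_22n\rceil$, the polynomial $y_k$ therefore agrees with $x^{-1/2}$ through order $2n-1$ at $x=1$.

The representation

$$x^{-1/2}=\frac1\pi\int_0^\infty\frac{ds}{\sqrt s\,(x+s)}$$

shows, as in Lemma 5.2(c), that $M_n(-y_k;1)\succ0$.

Each step uses three multiplications. Choose $b$ with $\phi''(b)\ne0$. As $\epsilon\to0$,

$$\frac{\phi(b+\epsilon t)+\phi(b-\epsilon t)-2\phi(b)}{\epsilon^2\phi''(b)}\longrightarrow t^2$$

locally uniformly with all derivatives. Since $4uv=(u+v)^2-(u-v)^2$, four neurons approximate a multiplication in the same sense [14]. For small $\epsilon$, the resulting network retains $M_n\succ0$ at one. The last assertion is Theorem 5.1. $\square$

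## 7 Relation to earlier work

Table 1 compares the results with their nearest predecessors.

| Earlier result | Result here | What is added |
|---|---|---|
| Serial sigmoid chains fail at order two [1, 2, 3] | Theorem 6.1 | Positive branching networks reach every order at polylogarithmic size |
| A sum of two tanh neurons can have positive Schwarzian [3] | Theorems 3.2 and 4.2 | All orders, minimal width, and its sharp growth with gain |
| The least degree of a nonaffine $n$-monotone polynomial is $2n-1$ [5, 6] | Theorems 5.1 and 5.3 | Neuron counts with arbitrary real parameters, including a logarithmic case |
| Löwner matrices of $t^\alpha$, $1<\alpha<2$, have one positive eigenvalue [8] | Theorem 4.2 | Positive definite submatrices of size $\asymp r\log r$, forced by a fixed order $n$ |

*Table 1: Earlier results and the present additions.*

The question comes from the serial obstruction in Eriksson [1, Corollary 2.3]. Its qualitative basis is the Schwarzian criterion in Kozlovski and Sands [2]. Cook, Hammerlindl and Tucker [3] observe that $\tanh(4x)+\tanh(x/4)$ has positive Schwarzian at $x=1$. Their example already gives local order two with two neurons.

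Hansen, Ji and Tomiyama [5] construct polynomials of each exact order. Osaka, Silvestrov and Tomiyama [6] determine the minimal degree and develop the link with truncated moment problems used in Section 2. Kian [7] gives recent rational examples of prescribed exact order. We know of no earlier bounds on the number of neurons needed for general matrix order.

Several tools are borrowed. For one neuron, Lemma 3.1 is the Bhatia–Holbrook inertia result [8] in logarithmic coordinates. The construction in Theorem 3.2 perturbs the Gauss–Legendre approximant to the logarithm, whose operator monotonicity is exploited in [9]. The perturbation is needed because we require order in $x$ rather than in $e^x$.

Huybrechs and Trefethen [12] describe the correspondence between translated sigmoids and rational approximation. Our comparison with a coarser lattice is in the spirit of de la Vallée Poussin's alternation argument. The probit sign-change count adapts [10].

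The dyadic identities are classical, and related expansions of the Cauchy kernel appear in [13]. The arithmetic–harmonic and Newton iterations are also classical, and the four-neuron product appears in [14]. The separation in Theorem 6.2 rests on the lower bound of Theorem 5.1.

## 8 Limitations and the next problem

Theorem 4.2 fixes $n$ before sending $r$ to infinity, and Theorem 3.2 gives no estimate of $r_n$. We do not determine $W_n(r)$ when both parameters grow. A restriction on the spectrum is unavoidable: a positive concave function on $\mathbb R$ is constant, so every smooth function that is 2-monotone on the whole line is affine.

We prove no lower bound for deep networks. For logistic neurons, the exponential advantage of depth is established only against layers whose slopes lie in one octave, in the sense of Section 1.

The main remaining gap is in Proposition 5.4. We conjecture that $N_\sigma(n)=\Theta(n)$. A proof must distinguish the sigmoid from its antiderivative, since the same statement for softplus is false by Theorem 5.3.

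## AI disclosure

This paper was written by an AI system. The proofs are analytic and rely on no numerical experiments. They have not been independently verified.
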